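\documentclass{llncs}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pr}[1]{\mbox{\sl #1}}
\newcommand{\rs}{{\upharpoonright}}
\begin{document}
\title{Term orders versus arithmetic in termination analysis of logic programs over lists and numerals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the termination criterion of Serebrenik and De Schreye, one well-founded order does two jobs. It ranks the recursive calls, and it supplies the vocabulary in which interargument relations are written. We ask how much arithmetic this vocabulary contains when the order can be chosen freely. We consider numerals, and lists under orders that ignore the elements. A Presburger relation on lengths is definable from some order if and only if it is a Boolean combination of congruences and linear inequalities in two variables, and this is decidable. No order that ignores the elements proves termination of the append-based permutation program with one relation per predicate. For a second small program, relations for whole conjunctions do not help either.

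Large ordinals can sometimes make up for the missing arithmetic. For programs over numerals, with queries given by finitely many modes, the existence of a suitable order is $\Sigma^1_2$-complete, and the least heights of suitable orders have supremum $\delta^1_2$. Both lower bounds hold for programs that an ordinary level mapping handles once arbitrary interargument relations are admitted.
\end{abstract}

\section{Introduction}

A direct termination proof for a logic program has two parts. A ranking shows that recursive calls decrease, and {\em interargument relations} describe what the atoms preceding such a call have computed. In the numerical approach~\cite{DDV}, both parts are statements about sizes of terms. Serebrenik and De Schreye~\cite{SD} replace sizes by a general well-founded order. Their interargument relations are Boolean combinations of comparisons, {\em in that same order}, between terms built from the arguments. A definition of this kind also underlies~\cite{Polytool}, whereas~\cite{DS} admits arbitrary relations.

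It is observed in~\cite{SD} that one gains a wider choice of orders in this way, but gives up arithmetic. How much arithmetic is lost is not obvious, since the order is ours to choose and can be designed to store information.

\begin{example}
The loss is illustrated in~\cite[Example~2]{SD} by the clause
\[\pr{conf}(X)\leftarrow \pr{delete}_2(X,Z),\ \pr{delete}(U,Y,Z),\ \pr{conf}(Y).\]
Here the list $Z$ has two elements fewer than $X$ and one fewer than $Y$. The comparisons $X>Z$ and $Y>Z$ do not give $X>Y$. But functors may occur in comparisons. In the list-length order we can state $X=_>[Z,Z|Z]$ and $Y=_>[Z|Z]$, and the decrease follows.
$\hfill\Box$\end{example}

\begin{example}\label{ex:perm}
The next program is taken from~\cite{KKS}. The predicates $\pr{ap}_1$ and $\pr{ap}_2$ are two copies of append.
\begin{eqnarray*}
&&\pr{perm}([\,],[\,]).\\
&&\pr{perm}(L,[H|T])\leftarrow \pr{ap}_2(V,[H|U],L),\ \pr{ap}_1(V,U,W),\ \pr{perm}(W,T).\\
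&&\pr{ap}_i([\,],L,L).\\
&&\pr{ap}_i([H|L_1],L_2,[H|L_3])\leftarrow \pr{ap}_i(L_1,L_2,L_3).\qquad(i=1,2)
\end{eqnarray*}
The numerical proof uses the relation $x+y=z$ on lengths. In~\cite{SD} the method is extended for this program, by attaching one relation to the conjunction of the two append atoms. Would a better order on lengths have made the extension unnecessary?
$\hfill\Box$\end{example}

We study what interargument relations can say when the order ranges over {\em all} orders. If a functor of arity at least two is available and nothing is demanded of the order, they can say anything (Proposition~\ref{prop:pair}). The question has content for numerals, and for lists whose elements are ignored. The algorithm of~\cite{SD} imposes the latter whenever list elements may be unbound. For these two settings we show the following.
\begin{itemize}
\item Among the Presburger relations, orders define exactly the Boolean combinations of congruences and two-variable linear inequalities. Membership in this class is decidable (Theorem~\ref{thm:presburger}).
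\item The answer to the question in Example~\ref{ex:perm} is no. A similar program also defeats the extension to conjunctions (Theorem~\ref{thm:perm}).
\item For queries given by modes, it is $\Sigma^1_2$-complete to decide whether some order satisfies the criterion. The ordinal heights required are cofinal in $\delta^1_2$, far beyond the recursive ordinals (Theorem~\ref{thm:sigma}). The hard programs use one predicate in two modes. With arbitrary interargument relations the problem is in $\Pi^1_1$, and recursive ordinals suffice.
\end{itemize}

Our use of Ramsey theory goes back to Chandra, Furst and Lipton~\cite{CFL}. They showed that three players, each seeing two of three numbers, cannot test the sum of the numbers with bounded communication. In our terms, addition is not a Boolean combination of binary relations. Lemma~\ref{lem:corner} is their argument in a more general form. The main work in Theorem~\ref{thm:presburger} is to show that this is the only obstruction in Presburger arithmetic.

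Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:tools} gives three lemmas about orders on lengths. Sections~\ref{sec:arith}, \ref{sec:programs} and~\ref{sec:ordinals} prove the three theorems in turn. We close with related work.

\section{Preliminaries}\label{sec:prelim}

\subsection{Orders and order formulas}

An {\em order} is given by a reflexive and transitive relation. We write $>$ for its strict part, $=_>$ for its equivalence and $\|$ for incomparability. The {\em height} of a well-founded order is the least ordinal above the ranks of all its elements. A {\em norm} is any map from terms to $\N$, and a {\em level mapping} is any map from atoms to $\N$. Each induces an order.

An {\em order formula} in $x_1,\ldots,x_n$ is a Boolean combination of comparisons $u>v$, $u=_>v$ and $u\,\|\,v$, where $u$ and $v$ are built from $x_1,\ldots,x_n$ and the functors of the program, constants included. The possible outcomes of a comparison are exclusive and exhaustive, so negations can be eliminated. Hence these formulas define the interargument relations of~\cite{SD}.

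\subsection{Logic programs}

Programs are finite and definite, and the selection rule is left-to-right. For a set $S$ of atomic queries, $\pr{Call}(P,S)$ consists of the variants of the atoms selected in derivations from $S$. A {\em mode} stands for all atoms of one predicate that have ground terms in the positions marked {\sl in} and distinct variables in the positions marked {\sl out}. A relation $R_p$ is {\em valid} for $p$ if it contains every tuple $\bar t$ with $P\models p(\bar t)$.

\begin{definition}\label{def:proof}
A {\em rigid proof} for $(P,S)$ consists of a well-founded order on terms and atoms, taken modulo variance, and a valid relation $R_p$ for each predicate $p$, such that:
\begin{enumerate}
\item (rigidity) $A=_>A\theta$ for all $A\in\pr{Call}(P,S)$ and all substitutions $\theta$;
\item (decrease) $H\theta>B_i\theta$ whenever $H\leftarrow B_1,\ldots,B_n$ is a clause, the predicates of $H$ and $B_i$ are mutually recursive, and $B_1\theta,\ldots,B_{i-1}\theta$ satisfy their relations.
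\end{enumerate}
It is an {\em order proof} if every $R_p$ is defined by an order formula, interpreted in this same order.
\end{definition}

The existence of an order proof is the rigid term-acceptability condition of~\cite[Theorem~2]{SD}. That condition requires neither monotonicity nor the subterm property. Every rigid proof implies that all queries in $S$ terminate~\cite[Theorems~1 and~2]{DS}.

Fix a constant, and let $t^\circ$ be $t$ with every variable replaced by it. Orders and relations on ground terms and atoms extend to all terms and atoms through $t\mapsto t^\circ$. This map respects variance and commutes with the functors, and $P\models A$ implies $P\models A^\circ$. When constructing a proof we may therefore check definability, validity and decrease on ground instances. Only rigidity needs a separate argument.

\subsection{Gallai's theorem}

We use the following case of Gallai's theorem~\cite{GRS}. For all $\ell$ and $K$ there is an $N$ such that every colouring of $\{0,\ldots,N\}^\ell$ with $K$ colours is constant on some cube $z+d\,\{0,1\}^\ell$ with $d\geq1$.

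\section{Orders on lengths}\label{sec:tools}

We first dispose of the unrestricted case.

\begin{proposition}\label{prop:pair}
Suppose that the language has a constant $c$ and a functor $f$ of arity at least two. Then any relations $R_1,\ldots,R_m$ on ground terms are defined by order formulas for a single norm.
\end{proposition}
\begin{proof}
Write $\langle u,v\rangle$ for $f(u,v,c,\ldots,c)$, and take distinct ground terms $c_1,\ldots,c_m$. Put $e_j(t_1,\ldots,t_n)=\langle c_j,\langle t_1,\ldots\langle t_n,c\rangle\ldots\rangle\rangle$. Give norm $1$ to the terms $e_j(\bar t)$ with $\bar t\in R_j$, and norm $0$ to all other ground terms. Then $e_j(\bar x)>c$ defines $R_j$. \qed
\end{proof}

From now on the functors are either $0$ and $s$, or $[\,]$ and $[\cdot|\cdot]$. In the second case we consider only orders that {\em ignore the elements}: ground lists of equal length are equivalent. In both cases the order on ground terms is an arbitrary order on $\N$, the set of {\em lengths}. The terms in an order formula then denote numbers $x_i+a$ or $a$, with $a\in\N$ fixed.

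\begin{definition}
Let $\kappa$ be a colouring of $\N^2$ with finitely many colours, and let $n\geq2$. Two tuples $x,y\in\N^n$ are {\em $\kappa$-alike} if $\kappa(x_i,x_j)=\kappa(y_i,y_j)$ for all $i<j$. A relation $R\subseteq\N^n$ is {\em pairwise} if, for some $\kappa$, it is a union of classes of $\kappa$-alike tuples.
\end{definition}

Thus the pairwise relations are the finite Boolean combinations of arbitrary binary relations between the coordinates.

\begin{lemma}\label{lem:pairwise}
Any finitely many relations of arity at least two that are defined by order formulas on lengths are pairwise, with a common colouring.
\end{lemma}
\begin{proof}
Let $h$ bound the numbers $a$ in the formulas. Let $\kappa(x,y)$ record the outcomes of all comparisons among $0,\ldots,h$, $x,\ldots,x+h$ and $y,\ldots,y+h$. \qed
\end{proof}

In the other direction, one norm can store several functions.

\begin{lemma}\label{lem:block}
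Let $f_1,\ldots,f_m:\N\to\N$ and $k>m$. There is a norm for which order formulas define all the relations
\[x\equiv r\pmod k\qquad\mbox{and}\qquad f_i(\lfloor x/k\rfloor)\leq f_j(\lfloor y/k\rfloor).\]
\end{lemma}
\begin{proof}
For $q\geq0$ and $1\leq j\leq m$ put
\[\nu(kq)=0,\qquad \nu(k(q+1)+j)=1+f_j(q),\]
and let $\nu$ be $1$ elsewhere. For $0\leq r<k$ we have $x\equiv r$ if and only if $\nu(x+k-r)=\nu(0)$. In that case $\nu(x+k-r+j)=1+f_j(\lfloor x/k\rfloor)$. A disjunction over the residues of $x$ and $y$ now defines the second relation. \qed
\end{proof}

The third lemma produces tuples that a given colouring cannot tell apart. The letter $I$ will range over the two-element subsets of $\{1,\ldots,n\}$.

\begin{definition}
A {\em frame} consists of vectors $x$, $v$ and $(v_I)_I$ in $\N^n$ such that each $v_I$ agrees with $v$ on the two coordinates in $I$. Its {\em base} is the set $L=x+\sum_I\N v_I$.
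\end{definition}

\begin{lemma}[cf.~\cite{CFL}]\label{lem:corner}
For every frame and every $K$ there is a finite set $\Omega\subseteq\N^n$ with the following property. For each $\kappa$ with at most $K$ colours there are $y\in L$ and $d\geq1$ such that $y$ and $y+dv$ lie in $\Omega$ and are $\kappa$-alike.
\end{lemma}
\begin{proof}
Let $\ell=\binom n2$, and for $z\in\N^\ell$ put $y(z)=x+\sum_I z_Iv_I$. Colour $z$ by the $\kappa$-colours of the $\ell$ pairs of coordinates of $y(z)$. Gallai's theorem gives $z$ and $d\geq1$, bounded in terms of $\ell$ and $K$, such that $y=y(z)$ is $\kappa$-alike to every $y+dv_I$. On the pair $I$, the tuple $y+dv$ coincides with $y+dv_I$, so it has the same colour there as $y$. This holds for every $I$. \qed
\end{proof}

\section{The arithmetic that an order can express}\label{sec:arith}

A {\em Presburger relation} is a relation that is first-order definable in $(\N,+)$. We call a relation {\em two-variable} if it is a Boolean combination of congruences $x_i\equiv r\pmod m$ and inequalities $ax_i+bx_j\leq c$ with integer $a,b,c$.

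\begin{definition}
A {\em defect} of $R\subseteq\N^n$ is a frame such that one of the sets $L$ and $\{y+dv\mid y\in L,\ d\geq1\}$ is contained in $R$ and the other is disjoint from $R$.
\end{definition}

\begin{example}\label{ex:add}
The relation $x_1+x_2=x_3$ has the defect given by $x=0$, $v=(1,1,3)$ and
\[v_{\{1,2\}}=(1,1,2),\qquad v_{\{1,3\}}=(1,2,3),\qquad v_{\{2,3\}}=(2,1,3).\]
For $y\in L$, the third coordinate of $y+dv$ exceeds the sum of the first two by $d$.
$\hfill\Box$\end{example}

\begin{theorem}\label{thm:presburger}
For a Presburger relation $R\subseteq\N^n$ with $n\geq2$, the following are equivalent:
\begin{enumerate}
\item an order formula defines $R$, for some order on lengths;
\item $R$ is pairwise;
\item $R$ has no defect;
\item $R$ is two-variable;
\item an order formula defines $R$, for some Presburger-definable norm on lengths.
\end{enumerate}
One norm serves for any finite family of such relations. Given a Presburger formula for $R$, it is decidable whether the conditions hold.
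\end{theorem}

We treat the main implication separately.

\begin{lemma}\label{lem:main}
A Presburger relation $R$ without a defect is two-variable.
\end{lemma}
\begin{proof}
By quantifier elimination there are a modulus $m$ and a finite set $\cal A$ of affine forms such that membership of $x$ in $R$ depends only on $x\bmod m$ and on the signs ($-$, $0$ or $+$) of the values $a(x)$, $a\in\cal A$. All forms have integer coefficients, and $a'$ denotes the linear part of $a$. A form is {\em short} if it involves at most two variables. A {\em flat} is a non-empty affine subspace of $\Q^n$ defined by the vanishing of short forms.

We show by induction on the dimension of a flat $F$ that $R\cap F$ is two-variable. The lemma is the case $F=\Q^n$. Dimension $0$ is trivial, so let $F$ have direction space $V\neq\{0\}$.

\smallskip\noindent{\em Choice of short forms.}
Consider the finitely many subspaces $W$ of $V$ defined by the vanishing of some of the forms $a'$, $a\in\cal A$. Call $W$ {\em thin} if some short linear form vanishes on $W$ but not on all of $V$. Choose one such form for each thin $W$. Let $G$ consist of the chosen forms and of the coordinate functions that do not vanish on all of $V$.

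If $W$ is not thin, then $W$ and $V$ have the same projection on every pair $I$ of coordinates. Otherwise a linear form in these two coordinates would vanish on the smaller projection and not on the larger one.

\smallskip\noindent{\em Choice of a bound.}
Partition $F$ into finitely many non-empty {\em cells} according to the signs of the forms in ${\cal A}\cup G$. For a cell $Q$, let $C_Q$ be the set of $u\in V$ such that, for every $a\in{\cal A}\cup G$, the value $a'(u)$ is zero or has the sign of $a$ on $Q$. This is the recession cone of the closure of $Q$. That closure is the sum of a polytope and $C_Q$~\cite{Schrijver}, so a linear form that vanishes on $C_Q$ is bounded on $Q$.

Choose $u_Q\in C_Q$ such that $a'(u_Q)\neq0$ for every $a\in{\cal A}\cup G$ whose linear part does not vanish on all of $C_Q$. A sum of one witness for each such form will do. Choose an integer $B\geq0$ such that $|g|\leq B$ on $Q$ whenever $Q$ is a cell, $g\in G$ and $g(u_Q)=0$.

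The integer points of $F$ at which $|g|\leq B$ for some $g\in G$ lie in finitely many flats of smaller dimension, where the induction hypothesis applies. It therefore suffices to prove the following claim.
\begin{quote}
Let $x,\tilde x\in F\cap\N^n$ be congruent modulo $m$. Suppose that each $g\in G$ is greater than $B$ at both points, or less than $-B$ at both points. Then $x\in R$ if and only if $\tilde x\in R$.
\end{quote}
Indeed, the claim shows that the rest of $R\cap F$ is a finite union of sets defined by congruences and short constraints.

\smallskip\noindent{\em Directions.}
Let $\Gamma$ be the set of $u\in V$ such that $g(u)$ has the sign of $g(x)$ for all $g\in G$. It is a convex cone, open in $V$. Its vectors are non-negative, because each coordinate function either vanishes on $V$, or belongs to $G$ and is positive at $x$.

Let ${\cal A}_F$ be the set of forms in $\cal A$ that are not constant on $F$. Call $w\in V$ {\em generic} if $a'(w)\neq0$ for all $a\in{\cal A}_F$. Generic vectors are dense in $V$. Let $Y$ be the set of points of $F\cap\N^n$ congruent to $x$ modulo $m$. We say that $y\in Y$ {\em follows} $u\in\Gamma$ if $a(y)$ has the sign of $a'(u)$ whenever $a\in\cal A$ and $a'(u)\neq0$.

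Every $u\in\Gamma$ is followed by some point, namely by $x+Mu$ for a sufficiently large and divisible $M$. If $u$ is generic, the points that follow $u$ all have the same signs and residues. So they are all in $R$ or all outside $R$. Let $\chi(u)$ be $1$ in the first case and $0$ in the second. This value depends only on the signs of the numbers $a'(u)$.

\smallskip\noindent{\em Use of the hypothesis.}
We prove:
\begin{quote}
$(*)$ If $y$ follows $u\in\Gamma$ and $w\in V$ is generic, then for all small rational $\varepsilon>0$ we have $y\in R$ if and only if $\chi(u+\varepsilon w)=1$.
\end{quote}
Let $W\subseteq V$ be defined by the vanishing of those $a'$, $a\in\cal A$, for which $a'(u)=0$. Since $u\in W$ and no $g\in G$ vanishes at $u$, the space $W$ is not thin. So there are vectors $w_I\in W$ that agree with $w$ on $I$.

For small $\varepsilon$, the vectors $u+\varepsilon w$ and $u+\varepsilon w_I$ lie in $\Gamma$, and each $a'$ that is non-zero at $u$ keeps its sign at them. Moreover $u+\varepsilon w$ is generic. Put
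\[v=M(u+\varepsilon w),\qquad v_I=M(u+\varepsilon w_I),\]
where the positive integer $M$ is chosen so that these vectors lie in $m\N^n$ and $|a'(v)|>|a(y)|$ for all $a\in{\cal A}_F$. Then $y,v,(v_I)_I$ is a frame.

Consider a point $y+\sum_I z_Iv_I+dv$ with $z_I,d\in\N$. It belongs to $Y$. If $a'(u)\neq0$, then $a$ has the sign of $a'(u)$ at this point, and this is also the sign of $a(y)$ and of $a'(v)$. If $a'(u)=0$, then $a$ has the value $a(y)+d\,a'(v)$ there. Hence for $d=0$ the point has the same signs as $y$, and for $d\geq1$ it follows $v$. If $(*)$ failed, the frame would be a defect.

\smallskip\noindent{\em Proof of the claim.}
First, $\chi$ is constant. Let $u_0,u_1\in\Gamma$ be generic. After moving $u_1$ slightly, which does not change $\chi(u_1)$, we may assume that $w=u_1-u_0$ is generic. Along the segment from $u_0$ to $u_1$, the value of $\chi$ can change only at the finitely many non-generic points. Such a point $u$ is rational and lies in $\Gamma$, so some $y$ follows it. Applying $(*)$ to $w$ and to $-w$ gives $\chi(u+\varepsilon w)=\chi(u-\varepsilon w)$. Thus $\chi(u_0)=\chi(u_1)$.

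Now let $Q$ be the cell of $x$. For each $g\in G$ we have $|g(x)|>B$, and hence $g(u_Q)\neq0$. It follows that $u_Q\in\Gamma$ and that $x$ follows $u_Q$. By $(*)$, $x\in R$ if and only if the constant value of $\chi$ is $1$. The same argument applies to $\tilde x$, which determines the same $\Gamma$ and $Y$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:presburger}]
Lemmas~\ref{lem:pairwise}, \ref{lem:corner} and~\ref{lem:main} give $1\Rightarrow2\Rightarrow3\Rightarrow4$, and $5\Rightarrow1$ is trivial.

For $4\Rightarrow5$, take finitely many congruences and two-variable inequalities. An inequality whose two coefficients are non-zero and of equal sign defines a finite or cofinite subset of $\N^2$, so it can be expressed by inequalities in one variable. We may thus assume that all inequalities have the form $ax\leq by+c$ with $a,b\geq0$. Let $E$ bound all the numbers $a+b+|c|$.

Apply Lemma~\ref{lem:block} to the functions $q\mapsto aq+e$ with $0\leq a,e\leq E$, taking for $k$ a common multiple of the moduli that exceeds $(E+1)^2$. The resulting norm is Presburger-definable, and it defines the congruences. For $x=kq+r$ and $y=kq'+r'$ with $0\leq r,r'<k$ we have
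\[ax\leq by+c\iff aq\leq bq'+e,\qquad\mbox{where } e=\lfloor(br'-ar+c)/k\rfloor.\]
Since $|e|\leq E$, for fixed $r$ and $r'$ this is a comparison between two of the stored functions.

To decide the conditions, enumerate in parallel all two-variable formulas and all frames. That a given formula defines $R$, or that a given frame is a defect of $R$, is a sentence of Presburger arithmetic and can be checked. Exactly one of the two searches succeeds. \qed
\end{proof}

The theorem determines which numerical relations can always be exchanged for an order in a termination proof. To show that the boundary is sharp, we need a way of turning relations into predicates.

\begin{lemma}\label{lem:clock}
From a decision procedure for $Q\subseteq\N^n$ one can construct a program over $0$ and $s$, with a predicate $q$ of arity $n+1$, such that:
\begin{enumerate}
\item $q(c,\bar x)$ holds for all large $c$ if $\bar x\in Q$, and for no $c$ otherwise;
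\item every clause is a fact or has the form $q_1(s(C),\ldots)\leftarrow q_2(C,\ldots)$, with all variables of the body occurring in the head.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a counter machine accepting $Q$~\cite{Minsky}. Use one predicate for each instruction, with the clock $C$ and the counters as arguments. An increment is one clause, a test-and-decrement is two clauses, and acceptance is a fact with distinct variables. A further clause for $q$ sets the auxiliary counters to $0$. Every clause with a body decrements the clock. \qed
\end{proof}

We call $q$ a {\em clocked predicate} for $Q$. Ground calls to it produce only ground calls, and its clauses decrease when atoms are ranked by their clock. Different clocked predicates are given disjoint auxiliary predicates.

\begin{corollary}
\begin{enumerate}
\item If $(P,S)$ has a rigid proof whose relations are two-variable relations on lengths, then it has an order proof.
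\item Let $R$ be a Presburger relation that is not two-variable. Then some program over $0$ and $s$, with ground queries, has no order proof, although it has a rigid proof with a level mapping whose only non-trivial relations are $\N\times R$ and its complement.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, keep the order on atoms and order the terms by the norm of Theorem~\ref{thm:presburger}. Leave terms and atoms incomparable.

For the second part, take clocked predicates $q$ and $q'$ for $R$ and its complement, and add the clause
\[p(C,\bar X)\leftarrow q(C,\bar X),\ q'(C,\bar X),\ p(C,\bar X).\]
With the stated relations this clause imposes no decrease, which gives the rigid proof. In an order proof, $R_q$ and $R_{q'}$ must be disjoint. They are pairwise for some $\kappa$ with $K$ colours. Take a defect of $R$, and the set $\Omega$ of Lemma~\ref{lem:corner} for $K^3$ colours. Choose $c$ so large that $q(c,y)$ or $q'(c,y)$ holds for each $y\in\Omega$. Apply the lemma to the colouring $(i,j)\mapsto(\kappa(c,i),\kappa(c,j),\kappa(i,j))$. It yields $\kappa$-alike tuples $(c,y)$ and $(c,y+dv)$, one in $R_q$ and one in $R_{q'}$. So the two relations intersect, a contradiction. \qed
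\end{proof}

\section{Two programs that need addition}\label{sec:programs}

A valid relation may be larger than the set of true atoms. The undefinability of addition therefore does not by itself settle Example~\ref{ex:perm}. We must show that every order makes an error that harms the proof.

We also consider the extension of~\cite[Section~8]{SD}, in a liberal form. In an order proof {\em with conjunctions}, the hypothesis on $B_1\theta,\ldots,B_{i-1}\theta$ in Definition~\ref{def:proof} is replaced by one order formula in all the variables of the clause. This formula must hold for every instance that makes $B_1,\ldots,B_{i-1}$ true. For \pr{perm}, the formula $L>W$ is enough. But consider the following clause, which joins two lists, drops an element and splits the rest:
\[\pr{deal}(X,Y)\leftarrow \pr{ap}_1(X,Y,[H|Z]),\ \pr{ap}_2(X',Y',Z),\ \pr{deal}(X',Y').\]

The queries of interest are $\pr{perm}(t,U)$ and $\pr{deal}(t,t')$, where $t$ and $t'$ are nil-terminated lists and $U$ is a fresh variable. Both programs have rigid proofs that use $x+y=z$ for append. The level mapping is the length of the first argument for \pr{perm} and $\pr{ap}_1$, the length of the third argument for $\pr{ap}_2$, and the sum of the two lengths for \pr{deal}.

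\begin{theorem}\label{thm:perm}
For these queries, and for orders that ignore the list elements:
\begin{enumerate}
\item the \pr{perm} program has no order proof;
\item the \pr{deal} program has no order proof, even with conjunctions.
\end{enumerate}
\end{theorem}
\begin{proof}
We identify $j\in\N$ with the list of $j$ copies of $[\,]$, and instantiate $H$ by $[\,]$.

1. Suppose that an order proof is given. By rigidity, all atoms $\pr{perm}(j,t)$ are equivalent to $A_j=\pr{perm}(j,[\,])$. The instance $V=0$, $U=W=j$, $L=j+1$ makes both append atoms true. Hence $A_{j+1}>A_j$ for every $j$.

The relation of $\pr{ap}_1$ is pairwise and contains the base of the frame in Example~\ref{ex:add}. By Lemma~\ref{lem:corner} it contains a triple $(a,b,a+b+d)$ with $d\geq1$. The atom $\pr{ap}_2(a,b+1,a+b+1)$ is true, so it satisfies its relation. The decrease condition now gives $A_{a+b+1}>A_{a+b+d}$. This is impossible, since the sequence $A_j$ is increasing.

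2. The formula attached to the conjunction defines a pairwise relation on tuples $(x,y,z,x',y')$. This relation contains all solutions of $x+y=z+1$ and $x'+y'=z$. In particular,
\begin{equation}\label{eq:deal}
\pr{deal}(x,y)>\pr{deal}(x',y')\quad\mbox{whenever } x+y>x'+y'.
\end{equation}
This is immediate when the sums differ by $1$, and follows by transitivity otherwise.

Take the frame with initial point $(1,0,0,0,0)$ and $v=(1,1,3,2,2)$, where the vectors $v_I$ are the following solutions of $x+y=z=x'+y'$. For the pair $\{x,y\}$ take $(1,1,2,1,1)$, and for $\{x',y'\}$ take $(2,2,4,2,2)$. For any other pair, put $z=3$ and complete both sums to $3$. The base of this frame lies in the relation. By Lemma~\ref{lem:corner}, the relation also contains a tuple with $x'+y'-(x+y)=2d-1>0$. The decrease required for this tuple contradicts~(\ref{eq:deal}). \qed
\end{proof}

\section{Existence and height of the order}\label{sec:ordinals}

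The method of~\cite{SD} asks only that a suitable order exists. It does not have to be constructed. We now determine how hard this existence statement is, and how high the order may have to be. Throughout, the functors are $0$ and $s$, and $S$ is given by finitely many modes.

For comparison, suppose that arbitrary valid relations are admitted. We may then use the least ones, which are recursively enumerable. So are the equivalences and the decreases required by Definition~\ref{def:proof}. A rigid proof exists if and only if the relation ``joined by a chain of these requirements that contains a decrease'' is well-founded. This is a $\Pi^1_1$ condition. When it holds, the relation is well-founded and recursively enumerable, so its height is a recursive ordinal.

Let $\delta^1_2$ be the least ordinal that is not the type of a $\Delta^1_2$ well-ordering of a subset of $\N$. It is greater than the first non-recursive ordinal.

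\begin{theorem}\label{thm:sigma}
Consider programs $P$ over $0$ and $s$, with sets $S$ of queries given by finitely many modes.
\begin{enumerate}
\item The set of pairs $(P,S)$ that have an order proof is $\Sigma^1_2$-complete under many-one reductions.
\item For each such pair, the least height of an order proof is below $\delta^1_2$. The supremum of these least heights is $\delta^1_2$.
\end{enumerate}
Both statements remain true for the pairs that have a rigid proof with a level mapping.
\end{theorem}

A {\em tree} will be a decidable set $T$ of pairs $(\sigma,\rho)$, where $\sigma\in\{0,1\}^*$ and $\rho\in\N^*$ have equal length. It must contain the empty pair and be closed under simultaneous truncation. For $\xi\in\{0,1\}^\N$, let $\xi\rs\ell$ be the prefix of length $\ell$, and put
\[T^\xi=\{\rho\mid(\xi\rs|\rho|,\rho)\in T\}.\]
The rank of $T^\xi$ is the ordinal rank of its root, or $\infty$ if it has an infinite branch. We use two standard results~\cite{Moschovakis}.
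\begin{itemize}
\item {\em Normal form.} Every $\Pi^1_1$ property of $\xi$ has the form ``$T^\xi$ is well-founded'', with $T$ obtained effectively and uniformly in numerical parameters. The $\Sigma^1_2$ statements are those asserting that some $\xi$ has such a property.
\item {\em The Novikov--Kondo--Addison basis theorem.} Every non-empty $\Pi^1_1$ subset of $\{0,1\}^\N$ has a $\Delta^1_2$ member.
\end{itemize}

The idea of the reduction is as follows. For every binary string $\sigma$ the program contains a test that always fails. An order can recognise this failure for all prefixes of any one sequence $\xi$, but only for a bounded number of strings of each length. Choosing an order thus amounts to choosing finitely many sequences $\xi$. We arrange that the recursive calls can be ranked only if one of them makes $T^\xi$ well-founded.

\subsection{The program associated with a tree}

Fix a tree $T$. A {\em guess} of width $r\geq1$ and length $\ell$ is a tuple
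\[w=((\sigma_1,\rho_1),\ldots,(\sigma_r,\rho_r))\]
of elements of $T$ of length $\ell$. For $\ell>0$, let $w^-$ be its truncation to length $\ell-1$. A finite list $\Lambda$ of binary strings {\em completes} $w$ if every $\xi\in\{0,1\}^\N$ has a prefix in $\Lambda$ or among $\sigma_1,\ldots,\sigma_r$. This is decidable.

A {\em state} is a pair $(w,\Lambda)$ of a guess and any finite list of binary strings. A {\em table} of level $\ell$ is a function $\{0,1\}^\ell\to\N$. We code states, binary strings and tables effectively by distinct multiples of $7$, and identify them with their codes. The following relations are decidable:
\begin{itemize}
\item $\pr{Grow}(x,y)$: $x=(w^-,[\,])$ and $y=(w,\Lambda)$, where $\Lambda$ completes $w$;
\item $\pr{Check}(x,y,\sigma)$: $x=(w,[\sigma|\Lambda])$ and $y=(w,\Lambda)$;
\item $\pr{Eq}(a,b,\sigma)$: $a$ and $b$ are tables of level $|\sigma|$, and $a(\sigma)=b(\sigma)$;
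\item $\pr{Ne}(a,b,\sigma)$: $a$ and $b$ are tables of level $|\sigma|$, and $a(\sigma)\neq b(\sigma)$.
\end{itemize}
We regard the first two as {\em moves} from $x$ to $y$, and call $\sigma$ the {\em label} of a \pr{Check} move. Let \pr{grow}, \pr{check}, \pr{eq} and \pr{ne} be clocked predicates for the four relations. Write $\bar V$ for the five variables $C,Y,Z,A,B$, and $\bar 0$ for five zeros. The program $P_T$ consists of the clocked predicates and the clauses
\begin{eqnarray*}
p(X,\bar V,\bar V)&\leftarrow&\pr{grow}(C,X,Y),\ p(Y,\bar0,\bar0).\\
p(X,\bar V,\bar V)&\leftarrow&\pr{check}(C,X,Y,Z),\ \pr{eq}(C,A,B,Z),\ \pr{ne}(C,A,B,Z),\ p(Y,\bar0,\bar0).
\end{eqnarray*}
The set $S$ is given by the two modes $p(\pr{in},\overline{\pr{in}},\overline{\pr{out}})$ and $p(\pr{in},\overline{\pr{out}},\overline{\pr{in}})$.

Unifying a query with a clause head makes the whole clause ground. Hence all calls outside $S$ are ground, and an order that depends only on the first argument of $p$-atoms satisfies rigidity. Conversely, rigidity for the two modes gives, for ground arguments,
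\[p(x,\bar u,\bar v)=_>p(x,\bar u,\bar v')=_>p(x,\bar u',\bar v').\]
We may therefore write $p(x)$ for any ground $p$-atom with first argument $x$.

\begin{lemma}\label{lem:level}
$(P_T,S)$ has a rigid proof with a level mapping.
\end{lemma}
\begin{proof}
Use the least valid relations, and rank the atoms of the clocked programs by their clock. The second clause for $p$ imposes nothing, since \pr{Eq} and \pr{Ne} are disjoint. If $x=(w,[\,])$, with $w$ of width $r$ and length $\ell$, give $p(x)$ the level $1+\max(0,r-\ell)$. Give all other $p$-atoms level $0$. A \pr{Grow} move to a state with a non-empty list clearly lowers the level. If the list is empty, it completes $w$, so $2^\ell\leq r$. Then $\ell<r$, and the level drops by one. \qed
\end{proof}

\subsection{From a sequence to an order}

\begin{lemma}\label{lem:suff}
If $T^\xi$ is well-founded for some $\xi$, then $(P_T,S)$ has an order proof.
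\end{lemma}
\begin{proof}
Define six functions on the multiples of $7$, with value $0$ wherever no value is specified:
\begin{itemize}
\item $f_1(x)=x+1$;
\item $f_2(y)=x+1$ if $\pr{Grow}(x,y)$;
\item $f_3(x)=y+1$ and $f_4(x)=z+1$ if $\pr{Check}(x,y,z)$;
\item $f_5(z)=z+1$ if $z$ is a prefix of $\xi$;
\item $f_6(a)=a(\xi\rs\ell)$ if $a$ is a table of level $\ell$.
\end{itemize}
They are well defined, since a \pr{Grow} move is determined by its target and a \pr{Check} move by its source. Order the terms by the norm that Lemma~\ref{lem:block} gives for $k=7$ and the functions $q\mapsto f_j(7q)$. The following relations are then defined by order formulas. In each of them we also require that all arguments other than the clock are multiples of $7$.
\[\begin{array}{ll}
R_{\pr{grow}}(c,x,y):& f_1(x)=f_2(y),\\
R_{\pr{check}}(c,x,y,z):\quad& f_3(x)=f_1(y)\ \wedge\ f_4(x)=f_1(z),\\
R_{\pr{eq}}(c,a,b,z):& f_5(z)=f_1(z)\ \rightarrow\ f_6(a)=f_6(b),\\
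R_{\pr{ne}}(c,a,b,z):& f_5(z)=f_1(z)\ \rightarrow\ f_6(a)\neq f_6(b).
\end{array}\]
All other predicates receive the relation that is always true. These relations are valid. The first two express exactly \pr{Grow} and \pr{Check}. The last two cannot both hold when $z$ is a prefix of $\xi$. So a decrease $p(x)>p(y)$ is required only for \pr{Grow} moves, and for \pr{Check} moves whose label is not a prefix of $\xi$.

Suppose that these moves admit an infinite path. A \pr{Check} move shortens the list, so the path contains infinitely many \pr{Grow} moves. Its guesses have a fixed width $r$ and converge to infinite branches $(\xi_1,h_1),\ldots,(\xi_r,h_r)$ of $T$. After a \pr{Grow} move to $(w,\Lambda)$, every string in $\Lambda$ is used as a label, so none of them is a prefix of $\xi$. Since $\Lambda$ completes $w$, one of the strings $\sigma_j$ of $w$ is a prefix of $\xi$. This happens at arbitrarily large lengths, so $\xi=\xi_j$ for some $j$. Then $h_j$ is an infinite branch of $T^\xi$, a contradiction.

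The graph of these moves is therefore well-founded. Assign to $p(x)$ the ordinal rank of $x$ in this graph, to every other atom its clock, and to every term its norm. Comparing these ordinals gives an order proof. \qed
\end{proof}

\subsection{From an order to a sequence}

Fix an order proof for $(P_T,S)$. By Lemma~\ref{lem:pairwise}, $R_{\pr{eq}}$ and $R_{\pr{ne}}$ are pairwise for some colouring $\kappa$ with $K$ colours. Call a binary string $\sigma$ {\em confused} if, for infinitely many $c$, there are $a$ and $b$ with
\[(c,a,b,\sigma)\in R_{\pr{eq}}\cap R_{\pr{ne}}.\]
Otherwise call it {\em resolved}.

\begin{lemma}\label{lem:few}
At most $\log_2K$ strings of each length are resolved.
\end{lemma}
\begin{proof}
Let $D=\{0,1\}^\ell$, and suppose that $J\subseteq D$ consists of resolved strings and $2^{|J|}>K$. Take $N$ from Gallai's theorem for dimension $|D|$ and $K^{1+|D|}$ colours. We regard the points of $\{0,\ldots,N\}^D$ as tables. Choose $c$ so large that:
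\begin{itemize}
\item for all such tables $a,b$ and all $\sigma\in D$, one of $\pr{eq}(c,a,b,\sigma)$ and $\pr{ne}(c,a,b,\sigma)$ is true;
\item no tuple $(c,a,b,\sigma)$ with $\sigma\in J$ lies in $R_{\pr{eq}}\cap R_{\pr{ne}}$.
\end{itemize}
Colour a table $b$ by $\kappa(c,b)$ together with all the colours $\kappa(b,\sigma)$, $\sigma\in D$. There is a monochromatic cube $a+d\,\{0,1\}^D$, where tables are added pointwise.

The cube has $2^{|J|}$ points that agree with $a$ outside $J$. Two of them, $b\neq b'$, satisfy $\kappa(a,b)=\kappa(a,b')$. They differ at some $\sigma\in J$, say with $b(\sigma)=a(\sigma)\neq b'(\sigma)$. By validity,
\[(c,a,b,\sigma)\in R_{\pr{eq}}\qquad\mbox{and}\qquad(c,a,b',\sigma)\in R_{\pr{ne}}.\]
These two tuples are $\kappa$-alike. So each lies in both relations, contrary to the choice of $c$. \qed
\end{proof}

\begin{lemma}\label{lem:nec}
If $(P_T,S)$ has an order proof of height $\alpha$, then some $T^\xi$ is well-founded and has rank at most $\alpha$.
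\end{lemma}
\begin{proof}
By Lemma~\ref{lem:few}, only finitely many infinite sequences have all their prefixes resolved. Let $\xi_1,\ldots,\xi_r$, with $r\geq1$, be a list of sequences that includes all of them. Call a guess of length $\ell$ {\em faithful} if it has width $r$ and its binary strings are $\xi_1\rs\ell,\ldots,\xi_r\rs\ell$, in this order.

Let $w$ be a faithful guess of length $\ell>0$. The sequences that extend none of the strings $\xi_j\rs\ell$ form a compact set, and each of them has a confused prefix. Hence some finite list $\Lambda$ of confused strings completes $w$.

Every \pr{Grow} move from $x$ to $y$ forces $p(x)>p(y)$: instantiate the first clause with a large clock. So does every \pr{Check} move with a confused label $\sigma$. To see this, choose a clock $c$ that makes the \pr{check} atom true and for which some $(c,a,b,\sigma)$ lies in $R_{\pr{eq}}\cap R_{\pr{ne}}$, and instantiate the second clause. Moving to $(w,\Lambda)$ and then emptying the list, we obtain
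\[p((w^-,[\,]))>p((w,[\,])).\]
So the tree of faithful guesses is well-founded and has rank at most $\alpha$.

This tree is the levelwise product of $T^{\xi_1},\ldots,T^{\xi_r}$. By induction on $\beta$, a node of the product whose components all have rank at least $\beta$ has rank at least $\beta$ itself. Taking $\beta=\alpha+1$, we see that some $T^{\xi_j}$ has rank at most $\alpha$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sigma}}

An order proof consists of finitely many formulas and a relation on a countable set, so it can be coded by an element of $\{0,1\}^\N$. Well-foundedness is a $\Pi^1_1$ condition, and all other requirements are arithmetical. The codes of order proofs for $(P,S)$ thus form a $\Pi^1_1$ set, uniformly in $(P,S)$. Its non-emptiness is a $\Sigma^1_2$ statement.

By Lemmas~\ref{lem:suff} and~\ref{lem:nec}, $(P_T,S)$ has an order proof if and only if some $T^\xi$ is well-founded. The construction of $P_T$ is effective, so the normal form gives $\Sigma^1_2$-hardness. This proves part~1.

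If an order proof exists, the basis theorem gives one whose order is $\Delta^1_2$. The Kleene--Brouwer ordering of its finite descending sequences is a $\Delta^1_2$ well-ordering whose type is at least the height of the order. Hence the least height is below $\delta^1_2$.

Finally, let $\prec$ be a $\Delta^1_2$ well-ordering of type $\beta$, and let $\eta\in\{0,1\}^\N$ be its characteristic sequence under a pairing of $\N^2$ with $\N$. Both $\prec$ and its complement are $\Sigma^1_2$, and $\Sigma^1_2$ is closed under number quantifiers. So the singleton $\{\eta\}$ is $\Sigma^1_2$. Place the existential witness in the odd positions of a sequence. The normal form then gives a tree $T_0$ such that $T_0^\xi$ is well-founded for some $\xi$, and only for sequences $\xi$ whose even positions spell $\eta$.

Define a second tree $T_1$ by admitting $(\sigma,\rho)$ unless, for some $i$, the even position that represents ``$\rho(i+1)\prec\rho(i)$'' lies within $\sigma$ and holds $0$. Suppose that the even positions of $\xi$ spell $\eta$. Then $T_1^\xi$ contains all $\prec$-descending sequences, so its rank is at least $\beta$. It is well-founded, since an infinite branch would be an infinite $\prec$-descent.

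Let $T$ be the union of $T_0$ and $T_1$, after replacing each entry $j$ of $\rho$ by $2j$ in $T_0$ and by $2j+1$ in $T_1$. Some $T^\xi$ is well-founded, and every well-founded $T^\xi$ has rank at least $\beta$. By Lemmas~\ref{lem:suff} and~\ref{lem:nec}, $(P_T,S)$ has an order proof, and all its order proofs have height at least $\beta$. This proves part~2. Both lower bounds use only programs $P_T$, so the last statement follows from Lemma~\ref{lem:level}. \qed

\medskip
In particular, some program has an order proof but none with a recursively enumerable order. Theorem~\ref{thm:sigma} also holds for lists and orders that ignore the elements. Replace $0$ by $[\,]$ and $s(t)$ by $[[\,]|t]$, and read the construction of Lemma~\ref{lem:suff} on lengths.

\section{Conclusion}

We have measured the price of writing interargument relations in the language of an order, for numerals and for lists with ignored elements. Of Presburger arithmetic, exactly the two-variable part survives. This covers the \pr{conf} clause, and it excludes the relation needed for append. When the order cannot express that a test fails, it may still be able to rank the spurious calls that result, but only by using very large ordinals.

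The rigid criterion was known to be incomplete because of rigidity itself~\cite[Example~6]{DS}. Theorem~\ref{thm:perm} exhibits a different cause, since both of its programs have rigid proofs. Limits of particular languages of invariants over algebraic data types are proved in~\cite{KMF}, whereas our lower bounds range over all orders on lengths. Inequalities in two variables are a familiar abstract domain~\cite{SKH}. Decomposability of Presburger relations into conditions on single variables, or on disjoint blocks of variables, is studied in~\cite{GS,HLRW}. There one counts the distinct sections of a relation. In Theorem~\ref{thm:presburger} the pairs overlap, and defects take the place of this count.

Countable nondeterminism is known to call for all recursive ordinals in termination proofs~\cite{AP}. Our use of two modes introduces nondeterminism of that kind. In rewriting, termination is $\Pi^0_2$-complete, and finiteness of dependency pair problems without a minimality condition is $\Pi^1_1$-complete~\cite{EGSZ}. The additional set quantifier in Theorem~\ref{thm:sigma} comes from the choice of which facts the order records.

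Several questions remain. Our positive constructions use orders that are not monotone. We have not considered languages with an unignored binary functor under monotonicity and subterm requirements, nor the complexity of the criterion for well-moded programs with one mode per predicate. Finally, Theorem~\ref{thm:presburger} decides exact definability. We do not know whether one can decide if two disjoint Presburger relations are separated by an order formula for some order.

\end{document}
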